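# Sharp Dimension-Free Curvature Bounds for Concave–Convex Reformulations of Lipschitzian Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive on a closed convex subset $C$ of a Hilbert space, with $0<m:=v-u\mu^2<\mu$. We ask how well conditioned a monotone concave–convex bifunction can be if it generates the same mixed-equilibrium problems as $B$. For infinite-dimensional $C$, we show that every such $B$ has a bifunction that is $\sigma$-strongly concave in the first variable, and $\rho$-strongly convex and $L$-smooth in the second, if and only if $\rho\le m$ and $(L-\rho)(2m-\rho-\sigma)\ge\mu^2-m^2$. The condition is sufficient for every $C$. In particular, the best dimension-free bound for $L/\rho$ is exactly $(\mu/m)^2$. We also find the best dimension-free $L$ for every class of maps defined by finitely many strictly feasible quadratic inequalities.

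## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. The dimension of $C$ is that of its affine hull. For $B:C\to H$ and a convex function $\varphi:C\to\mathbb R$, the mixed variational inequality asks for $x\in C$ with

$$\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0\quad\forall y\in C.\tag{1.1}$$

The case $\varphi=0$ is denoted by $\mathrm{VI}(C,B)$. We use the following definitions, in which $x,y$ range over $C$.

(1) $B$ is $\mu$-Lipschitzian if $\|Bx-By\|\le\mu\|x-y\|$.

(2) $B$ is $m$-strongly monotone if $\langle Bx-By,x-y\rangle\ge m\|x-y\|^2$.

(3) $B$ is $v$-cocoercive, where $v>0$, if $\langle Bx-By,x-y\rangle\ge v\|Bx-By\|^2$.

(4) $B$ is relaxed $(u,v)$-cocoercive [1], where $u\ge0$ and $v>0$, if

$$\langle Bx-By,x-y\rangle\ge-u\|Bx-By\|^2+v\|x-y\|^2.\tag{1.2}$$

Properties (1) and (4) imply (2) with $m=v-u\mu^2$.

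An equilibrium bifunction is a function $\Theta:C\times C\to\mathbb R$ that vanishes on the diagonal. Ceng and Yao [2] studied the mixed-equilibrium problem of finding $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\quad\forall y\in C\tag{1.3}$$

under three hypotheses:

(H1) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y\in C$;

(H2) each $\Theta(\cdot,y)$ is concave and upper semicontinuous;

(H3) each $\Theta(x,\cdot)$ is convex.

Gao and Guo [3] combined this problem with $\mathrm{VI}(C,B)$, for a $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive map $B$, in the scheme

$$x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)W_nP_C(I-s_nB)T_rx_n.\tag{1.4}$$

Here $T_r$ solves an auxiliary problem for (1.3), $W_n$ is generated by finitely many nonexpansive mappings, $f$ is a contraction, $A$ is strongly positive, and $s_n\le s_{\max}:=2(v-u\mu^2)/\mu^2$.

The variational inequality has a step of its own in (1.4), although [3] lists variational inequalities among the special cases of (1.3). Under (H2), that inclusion is not automatic. If $C=H$ and the usual bifunction $\langle Bx,y-x\rangle$ satisfies (H2), then replacing $y$ by $ty$ and letting $t\to\infty$ shows that $\langle B\,\cdot,y\rangle$ is concave for every $y$. Hence $B$ is affine. A nonlinear $B$ therefore needs a bifunction that is curved in its second variable. Our question is how much curvature is needed for the maps $B$ of (1.4).

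We say that an equilibrium bifunction satisfying (H1)–(H3) is a *representation* of $B$ if

$$\Theta(x,y)\ge\langle Bx,y-x\rangle\quad\forall x,y\in C.\tag{1.5}$$

For continuous $B$, this says exactly that (1.1) and (1.3) have the same solutions for every $\varphi$ (Lemma 1.1). Let $\sigma\ge0$ and $0\le\rho\le L$. A representation has *type* $(\sigma,\rho,L)$ if, for all $x,y\in C$,

(i) $\Theta(\cdot,y)+\frac\sigma2\|\cdot\|^2$ is concave;

(ii) $\Theta(x,\cdot)-\frac\rho2\|\cdot\|^2$ is convex;

(iii) $\Theta(x,\cdot)-\frac L2\|\cdot\|^2$ is concave.

We call (iii) $L$-smoothness. The ratio $L/\rho$ bounds the condition number of the functions $\Theta(x,\cdot)$, which proximal-like methods such as those of [4] minimize after regularization.

Krauss [5] proved that every maximal monotone operator is generated by a skew-symmetric saddle function. Fitzpatrick [6] represented monotone operators by convex functions, and Bianchi et al. [7] related such functions to bifunctions. Galichon and Ghoussoub [8] extended Krauss's theorem to $N$-cyclically monotone fields, starting from the concave envelope of $\langle Bx,y-x\rangle$ in $x$. Moameni [9] studied generic differentiability of saddle functions in $\mathbb R^n$. These results do not determine the attainable types.

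Two cases are elementary. Let $B$ be $m$-strongly monotone and $\mu$-Lipschitzian. If $B=\nabla h$, then $h(y)-h(x)$ has type $(m,m,\mu)$. If $B$ is affine, then $\langle Bx,y-x\rangle+\frac m2\|y-x\|^2$ has type $(m,m,m)$. In both cases $L/\rho\le\mu/m$.

In general the condition number must be squared. For $0<m=v-u\mu^2<\mu$, Theorem 2.4 shows that the types attainable for all maps $B$ of (1.4), in all dimensions, are exactly those with

$$\rho\le m,\qquad(L-\rho)(2m-\rho-\sigma)\ge\mu^2-m^2.\tag{1.6}$$

The least $L/\rho$ is $(\mu/m)^2$, and the least $L$ is $1/s_{\max}-m/2$. Theorem 2.6 gives the least $L$ for other classes defined by quadratic inequalities. To our knowledge, these constants are new.

For sufficiency we add variance terms to the envelope used in [8]. For necessity we construct maps that distort distances and angles almost exactly as a rotation through a right angle does, but behave very differently along a certain random walk. The construction uses slow logarithmic twisting, an idea found in John [10] and in Kalton and Peck [11]. Testing separate concavity along a walk that moves one variable at a time is Burkholder's method of zigzag martingales [12].

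**Lemma 1.1.** *Let $B:C\to H$ be continuous and let $\Theta$ be an equilibrium bifunction satisfying (H1). Then (1.5) holds if and only if (1.1) and (1.3) have the same solutions for every convex $\varphi:C\to\mathbb R$.*

*Proof.* Assume (1.5). Every solution of (1.1) then solves (1.3). If $x$ solves (1.3), then (H1) and (1.5) give $\langle By,y-x\rangle+\varphi(y)-\varphi(x)\ge0$ for all $y\in C$. Replace $y$ by $x+t(y-x)$, use the convexity of $\varphi$, divide by $t$, and let $t\downarrow0$. This gives (1.1).

Conversely, any $x\in C$ solves (1.1) with $\varphi=-\langle Bx,\cdot\rangle$. For this $\varphi$, (1.3) is (1.5) at $x$. □

**Lemma 1.2** (see [13, Theorem 18.15]). *Let $h:H\to\mathbb R$ be continuous and convex, and let $L>0$. Then $h-\frac L2\|\cdot\|^2$ is concave if and only if $h$ is Fréchet differentiable with $L$-Lipschitzian gradient.*

The next lemma is a form of Doob's maximal inequality.

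**Lemma 1.3.** *Let $\nu$ be a measure with positive weights on a finite set $\mathcal T$. Let $\mathcal S$ be a cover of $\mathcal T$ by nonempty sets, any two of which are nested or disjoint. For $g:\mathcal T\to[0,\infty)$, put*

$$g^*(a)=\max_{a\in S\in\mathcal S}\frac1{\nu(S)}\int_Sg\,d\nu.$$

*Then $\|g^*\|_{L^2(\nu)}\le2\|g\|_{L^2(\nu)}$.*

*Proof.* The set $\{g^*>t\}$ is the disjoint union of the maximal members of $\mathcal S$ on which the mean of $g$ exceeds $t$. Hence $t\,\nu\{g^*>t\}\le\int_{\{g^*>t\}}g\,d\nu$. Integration over $t>0$ gives $\frac12\int(g^*)^2d\nu\le\int gg^*d\nu$. Now apply the Cauchy–Schwarz inequality. □

## 2. Representing bifunction and sharp bounds

We first define the bifunction. All random vectors below take finitely many values, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For independent $X$ and $Y$,

$$\mathbb E\|X-Y\|^2=\operatorname{Var}X+\operatorname{Var}Y+\|\mathbb EX-\mathbb EY\|^2.\tag{2.1}$$

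Fix $c\in\mathbb R$, $\sigma,\rho\ge0$ and $\lambda>0$, and put $D=B-cI$. For $x,y\in C$ and a $C$-valued random vector $X$, let

$$\begin{aligned}
p(x,y)&=\frac1{2\lambda}\|Dx-Dy\|^2+\frac{\rho+\sigma}2\|x-y\|^2,\\
P(X)&=\frac1{2\lambda}\operatorname{Var}DX+\frac{\rho+\sigma}2\operatorname{Var}X.
\end{aligned}\tag{2.2}$$

For $x\in C$ and $y\in H$, define

$$\begin{aligned}
\Phi(X,y)&=\mathbb E\langle BX,y-X\rangle+\frac\rho2\|y-\mathbb EX\|^2+P(X),\\
\Theta_0(x,y)&=\sup\{\Phi(X,y):\mathbb EX=x\},\\
\Theta(x,y)&=\inf_{r>0}\ \sup\{\Theta_0(x',y):x'\in C,\ \|x'-x\|<r\}.
\end{aligned}\tag{2.3}$$

**Lemma 2.1.** *Let $B:C\to H$ be continuous. Assume one of the following:*

(a) *$\rho=0$, and $p(x,y)\le\langle Bx-By,x-y\rangle$ for all $x,y\in C$;*

(b) *for some $m\ge\rho$, $p(x,y)\le m\|x-y\|^2\le\langle Bx-By,x-y\rangle$ for all $x,y\in C$.*

*Put $L=\rho+\lambda$. Then the restriction of $\Theta$ to $C\times C$ is a representation of $B$ of type $(\sigma,\rho,L)$. Moreover, $\Theta(x,\cdot)$ has an $L$-Lipschitzian gradient on $H$, whose value at $x$ is $Bx$.*

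*Proof.* First, we show that for $x\in C$ and $y\in H$,

$$\frac\rho2\|y-x\|^2\le\Theta_0(x,y)-\langle Bx,y-x\rangle\le\frac L2\|y-x\|^2.\tag{2.4}$$

The choice $X\equiv x$ gives the left inequality. For the right one, let $\mathbb EX=x$ and put $g=\mathbb EBX-Bx=\mathbb EDX-Dx$. Then

$$\begin{aligned}
\mathbb E\langle BX,y-X\rangle&=\langle Bx+g,y-x\rangle-\mathbb E\langle BX-Bx,X-x\rangle,\\
P(X)&=\mathbb E\,p(X,x)-\frac{\|g\|^2}{2\lambda}.
\end{aligned}\tag{2.5}$$

Under either hypothesis, $p(X,x)\le\langle BX-Bx,X-x\rangle$. Therefore

$$\Phi(X,y)-\langle Bx,y-x\rangle\le\frac\rho2\|y-x\|^2+\langle g,y-x\rangle-\frac{\|g\|^2}{2\lambda}\le\frac L2\|y-x\|^2.$$

This proves (2.4). Since $B$ is continuous, $\Theta$ satisfies (2.4) too. Thus $\Theta$ is finite, vanishes on the diagonal and satisfies (1.5).

Next, we check the type. Each $\Phi(X,\cdot)-\frac\rho2\|\cdot\|^2$ is affine. Suprema and decreasing limits preserve convexity, so $\Theta_0(x,\cdot)-\frac\rho2\|\cdot\|^2$ and $\Theta(x,\cdot)-\frac\rho2\|\cdot\|^2$ are convex on $H$. They are locally bounded by (2.4), and hence continuous.

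Put

$$\begin{aligned}
Q(x,y)&=-\frac\sigma2\|x\|^2+(c-\rho)\langle x,y\rangle+\frac L2\|y\|^2,\\
\psi(z)&=\frac{\|Dz\|^2}{2\lambda}+\frac{\rho+\sigma}2\|z\|^2-\langle Bz,z\rangle.
\end{aligned}$$

Expanding the variances gives

$$\Phi(X,y)-Q(\mathbb EX,y)=\mathbb E\,\psi(X)-\frac1{2\lambda}\|\mathbb EDX-\lambda y\|^2.\tag{2.6}$$

The right side is jointly concave in $y$ and the law of $X$, while $\mathbb EX$ is affine in that law. By mixing laws, we see that $\Theta_0-Q$ is jointly concave on $C\times H$.

The same holds for $\Theta-Q$. Indeed, given $(x_1,y_1)$ and $(x_2,y_2)$, choose $x_i^k\to x_i$ in $C$ with $\Theta_0(x_i^k,y_i)\to\Theta(x_i,y_i)$, and take the upper limit in the concavity inequality. Fixing one variable now gives properties (i) and (iii). The function $\Theta(\cdot,y)$ is upper semicontinuous by its definition. The assertions about the gradient follow from Lemma 1.2 and (2.4).

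Finally, we prove (H1). Let $X,Y$ be independent and $C$-valued, with means $x,y$. Then

$$\Phi(X,y)+\Phi(Y,x)=P(X)+P(Y)+\rho\|x-y\|^2-\mathbb E\langle BX-BY,X-Y\rangle.\tag{2.7}$$

In case (a), (2.1) gives $P(X)+P(Y)\le\mathbb E\,p(X,Y)$, so (2.7) is nonpositive. In case (b), (2.5) gives $P(X)\le m\operatorname{Var}X$, and likewise for $Y$. By (2.1), the first three terms on the right of (2.7) then total at most $m\,\mathbb E\|X-Y\|^2$. So (2.7) is again nonpositive.

It follows that $\Theta_0(x',y)\le-\Theta_0(y,x')$ for $x',y\in C$. Letting $x'\to x$ and using continuity in the second variable, we get $\Theta(x,y)\le-\Theta_0(y,x)$. Thus $\Theta_0(y',x)\le-\Theta(x,y')$ for $y'\in C$. Letting $y'\to y$ gives $\Theta(y,x)\le-\Theta(x,y)$. □

We now construct the extremal maps.

**Lemma 2.2.** *Let $0<\varepsilon<1$. There are a finite-dimensional Euclidean space $V$ and a positively homogeneous map $J:V\to V$ such that $\langle Jx,x\rangle=0$ and*

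$$\frac{\|x-y\|}{1+\varepsilon}\le\|Jx-Jy\|\le(1+\varepsilon)\|x-y\|,\qquad|\langle Jx-Jy,x-y\rangle|\le\varepsilon\|x-y\|^2\tag{2.8}$$

*for all $x,y\in V$. Moreover, for some $n\ge1$ there are random walks*

$$X_k=\sum_{l=1}^kt_le_l,\qquad Z_k=\sum_{l=1}^ks_lf_l\qquad(0\le k\le n)$$

*with the following properties. The signs $s_1,t_1,\dots,s_n,t_n$ are independent and uniform on $\{-1,1\}$. The unit vectors $e_k,f_k\in V$ depend only on the signs of index less than $k$. For every outcome,*

$$\|X_n\|^2=\|Z_n\|^2=n,\qquad\langle X_n,Z_n\rangle=0,\qquad\langle JX_n,Z_n\rangle\ge(1-\varepsilon)n.\tag{2.9}$$

For a linear map $J$, such walks would give $\mathbb E\langle JX_n,Z_n\rangle=0$.

*Proof.* Put $\delta=\varepsilon/6$ and choose an integer $n\ge2\varepsilon^{-1}\exp(\pi/\delta)$. Let $\mathcal T$ be the set of words of length less than $n$ in the letters $\pm1$, including the empty word. Identify $\mathbb R^4$ with the quaternions, and let $V=(\mathbb R^4)^{\mathcal T}$.

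For $a\in\mathcal T$, let $S_a$ consist of $a$ and all words of $\mathcal T$ that begin with $a$ followed by $-1$. Any two of these sets are nested or disjoint. Indeed, if $b$ properly extends $a$, then $S_b\subseteq S_a$ or $S_b\cap S_a=\emptyset$, according to the letter that follows $a$ in $b$. If neither word extends the other, the two sets are disjoint.

Put $q(\theta)=\mathbf i\cos\theta+\mathbf j\sin\theta$. Left multiplication by $q(\theta)$ is a skew-symmetric isometry of $\mathbb R^4$ whose square is $-I$. For $x\in V$ with $x_a\ne0$, define

$$\theta_a(x)=\min\Big\{\pi,\ \delta\log\frac{\sum_{b\in S_a}|x_b|^2}{|x_a|^2}\Big\},\qquad(Jx)_a=q(\theta_a(x))\,x_a.\tag{2.10}$$

If $x_a=0$, put $(Jx)_a=0$. Then $J$ is positively homogeneous, $\langle Jx,x\rangle=0$, and $|(Jx)_a|=|x_a|$. The last identity shows that $J$ is continuous also at points with vanishing coordinates. The angles depend only on the moduli of the coordinates, so $J(Jx)=-x$.

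First, we prove (2.8). By continuity and density, we may assume that $x_a$ and $y_a$ are linearly independent over $\mathbb R$ for every $a$. Put $h=x-y$ and $z=z(t)=y+th$ for $0\le t\le1$. No coordinate of $z(t)$ vanishes, so each $\theta_a(z(t))$ is Lipschitzian in $t$. For almost every $t$,

$$\frac d{dt}(Jz)_a=q(\theta_a)h_a+R_a,\qquad R_a=\dot\theta_a\,q'(\theta_a)z_a.\tag{2.11}$$

Fix such a $t$, and use the notation of Lemma 1.3 with the sets $S_a$, the weights $\nu_b=|z_b|^2$, and $g(b)=|h_b|/|z_b|$. Then $\|g\|_{L^2(\nu)}=\|h\|$, and

$$|\dot\theta_a|\le2\delta\left|\frac{\sum_{b\in S_a}\langle z_b,h_b\rangle}{\sum_{b\in S_a}|z_b|^2}-\frac{\langle z_a,h_a\rangle}{|z_a|^2}\right|\le2\delta\big(g^*(a)+g(a)\big).$$

Since $|q'|=1$, Lemma 1.3 yields

$$\|R\|\le2\delta\|g^*+g\|_{L^2(\nu)}\le6\delta\|h\|=\varepsilon\|h\|.\tag{2.12}$$

The vector $(q(\theta_a)h_a)_a$ has norm $\|h\|$ and is orthogonal to $h$. Integrating (2.11) therefore gives both upper bounds in (2.8). The lower bound follows from

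$$\|x-y\|=\|J(Jx)-J(Jy)\|\le(1+\varepsilon)\|Jx-Jy\|.$$

Next, we define the walks. For $1\le k\le n$, let $a_k$ be the word $(s_1t_1,\dots,s_{k-1}t_{k-1})$. Let $e_k$ and $f_k$ have the entries $1$ and $\mathbf i$, respectively, at $a_k$, and zero entries elsewhere. These $2n$ vectors are orthonormal, which gives the equalities in (2.9).

If $s_kt_k=1$, then $a_k$ is the only one of $a_1,\dots,a_n$ in $S_{a_k}$. Hence $\theta_{a_k}(X_n)=0$. If $s_kt_k=-1$, then $S_{a_k}$ contains $a_k,\dots,a_n$. Hence $\theta_{a_k}(X_n)=\pi$, provided that $n-k+1\ge\exp(\pi/\delta)$. For every $k$ satisfying this last inequality, both cases give

$$(JX_n)_{a_k}=(s_kt_k\,\mathbf i)\,t_k=s_k\mathbf i=(Z_n)_{a_k}.$$

Each such $k$ contributes $1$ to $\langle JX_n,Z_n\rangle$. Fewer than $\exp(\pi/\delta)$ indices remain, and each contributes at least $-1$. Thus $\langle JX_n,Z_n\rangle\ge n-2\exp(\pi/\delta)\ge(1-\varepsilon)n$. □

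For a complex number $z=\xi+i\zeta$ with $\zeta\ge0$, put $B_{z,\varepsilon}=\xi I+\zeta J$ on $V$. By (2.8), the map $B=B_{z,\varepsilon}$ satisfies, for $x\ne y$,

$$\left|\frac{\langle Bx-By,x-y\rangle}{\|x-y\|^2}-\xi\right|\le\varepsilon|z|,\qquad\left|\frac{\|Bx-By\|^2}{\|x-y\|^2}-|z|^2\right|\le4\varepsilon|z|^2.\tag{2.13}$$

**Lemma 2.3.** *If $B_{z,\varepsilon}$ has a representation of type $(\sigma,\rho,L)$ on a closed ball of positive radius about $0$ in $V$, then*

$$\rho\le\xi,\qquad(L-\rho)(2\xi-\rho-\sigma)\ge(1-\varepsilon)^2\zeta^2.\tag{2.14}$$

*Proof.* Write $B=B_{z,\varepsilon}$, and let $\Theta$ be the representation. By (1.5) and property (ii), for $0<t<1$,

$$t\langle Bx,y-x\rangle\le\Theta(x,x+t(y-x))\le t\,\Theta(x,y)-\frac\rho2t(1-t)\|y-x\|^2.$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\Theta(x,y)\ge\langle Bx,y-x\rangle+\frac\rho2\|y-x\|^2.\tag{2.15}$$

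Adding (2.15) at $(x,0)$ and at $(0,x)$, and using (H1), gives $\rho\|x\|^2\le\langle Bx,x\rangle=\xi\|x\|^2$. Thus $\rho\le\xi$.

Fix $w\ge0$. Choose $\tau>0$ so small that $x_k=\tau X_k$ and $y_k=\tau wZ_k$ always lie in the ball. Given the signs of index less than $k$, the point $y_k$ equals $y_{k-1}\pm\tau wf_k$ with equal probabilities. Property (iii) gives

$$\mathbb E\,\Theta(x_{k-1},y_k)\le\mathbb E\,\Theta(x_{k-1},y_{k-1})+\frac L2\tau^2w^2.$$

Given those signs and also $s_k$, the point $x_k$ equals $x_{k-1}\pm\tau e_k$ with equal probabilities. Property (i) gives

$$\mathbb E\,\Theta(x_k,y_k)\le\mathbb E\,\Theta(x_{k-1},y_k)-\frac\sigma2\tau^2.$$

Since $\Theta(0,0)=0$, summation yields

$$\mathbb E\,\Theta(x_n,y_n)\le\frac{n\tau^2}2(Lw^2-\sigma).\tag{2.16}$$

On the other hand, (2.9) and (2.15) show that for every outcome

$$\Theta(x_n,y_n)\ge n\tau^2\Big(-\xi+(1-\varepsilon)\zeta w+\frac\rho2(1+w^2)\Big).\tag{2.17}$$

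Comparing (2.16) with (2.17), we have

$$(L-\rho)w^2-2(1-\varepsilon)\zeta w+(2\xi-\rho-\sigma)\ge0\quad\forall w\ge0.$$

Since $\zeta\ge0$, this holds for $w<0$ as well. The discriminant is therefore nonpositive, which completes the proof of (2.14). □

We can now prove the main theorem. Recall that a type always satisfies $\sigma\ge0$ and $0\le\rho\le L$.

**Theorem 2.4.** *Let $u\ge0$ and $v,\mu>0$ satisfy $0<m:=v-u\mu^2<\mu$. Let $\mathcal R(C)$ be the class of $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive maps of $C$ into $H$.*

(a) *If (1.6) holds, then every $B\in\mathcal R(C)$ has a representation of type $(\sigma,\rho,L)$. One is given by (2.3) with $c=m$ and $\lambda=L-\rho$.*

(b) *If (1.6) fails, there is an integer $d$, depending only on $u,v,\mu,\sigma,\rho,L$, with the following property. Whenever $\dim C\ge d$, some $B\in\mathcal R(H)$ has no representation of type $(\sigma,\rho,L)$ on $C$.*

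(c) *If $H$ is infinite-dimensional and $C$ has nonempty interior, there is a single $B_*\in\mathcal R(H)$ whose representations on $C$ have exactly the types satisfying (1.6).*

*Proof.* (a) By (1.6), $\lambda=L-\rho>0$. Since $B$ is $m$-strongly monotone, $D=B-mI$ satisfies

$$\begin{aligned}
\|Dx-Dy\|^2&=\|Bx-By\|^2-2m\langle Bx-By,x-y\rangle+m^2\|x-y\|^2\\
&\le(\mu^2-m^2)\|x-y\|^2.
\end{aligned}$$

Using (1.6) again, we get

$$p(x,y)\le\Big(\frac{\mu^2-m^2}{2\lambda}+\frac{\rho+\sigma}2\Big)\|x-y\|^2\le m\|x-y\|^2.$$

Thus Lemma 2.1(b) applies.

(b) Choose $\xi_j\in(m,\mu)$ with $\xi_j\to m$. Choose $r_j\in(\xi_j,\mu)$ with $r_j\to\mu$ and $u(\mu^2-r_j^2)<\xi_j-m$. Put $\zeta_j=(r_j^2-\xi_j^2)^{1/2}$ and $z_j=\xi_j+i\zeta_j$. Then

$$|z_j|<\mu,\qquad\xi_j+u|z_j|^2>v,\qquad\zeta_j^2\to\mu^2-m^2.\tag{2.18}$$

By (2.13) and (2.18), there are $\varepsilon_j\to0$ such that $B_j=B_{z_j,\varepsilon_j}$ is $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive on its space $V_j$.

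If (1.6) fails, then (2.14) fails for $(z_j,\varepsilon_j)$ when $j$ is large. Fix such a $j$ and let $d=\dim V_j$. If $\dim C\ge d$, then $C$ contains a $d$-dimensional simplex, and hence a $d$-dimensional ball. After a translation, we may identify this ball with a ball about $0$ in $V_j\subseteq H$.

Define $B=B_j\oplus\mu I$ on $V_j\oplus V_j^\perp$. The map $\mu I$ satisfies (1.2), because $\mu+u\mu^2>v$. Both (1.2) and the squared Lipschitz inequality add over orthogonal summands, so $B\in\mathcal R(H)$. A representation of $B$ on $C$ of type $(\sigma,\rho,L)$ would restrict to one of $B_j$ on the ball. This contradicts Lemma 2.3.

(c) Translate so that $0$ is an interior point of $C$. Write $H=\big(\bigoplus_jV_j\big)\oplus H'$, and put $B_*=\big(\bigoplus_jB_j\big)\oplus\mu I$. Each summand fixes $0$ and is $\mu$-Lipschitzian, so $B_*$ is well defined. As in (b), it belongs to $\mathcal R(H)$.

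Any representation of $B_*$ on $C$ restricts to a representation of $B_j$, of the same type, on a ball in $V_j$. Apply Lemma 2.3 and let $j\to\infty$ to obtain (1.6). The converse is (a). □

**Corollary 2.5.** *Under the hypotheses of Theorem 2.4, every $B\in\mathcal R(C)$ has representations of types*

$$\Big(0,\ m,\ \frac{\mu^2}m\Big)\qquad\text{and}\qquad\Big(0,\ 0,\ \frac{\mu^2-m^2}{2m}\Big).$$

*In the setting of Theorem 2.4(c), every representation of $B_*$ of type $(\sigma,\rho,L)$ satisfies $L\ge(\mu^2-m^2)/(2m)$. If $\rho>0$, it also satisfies $L/\rho\ge(\mu/m)^2$.*

*Proof.* Both displayed types satisfy (1.6). Conversely, (1.6) implies

$$L\ge\rho+\frac{\mu^2-m^2}{2m-\rho}.$$

The first bound is immediate. The second follows from $\rho(2m-\rho)\le m^2$. □

The same lemmas apply to other classes. Given real triples $(\alpha_l,\beta_l,\gamma_l)$ for $1\le l\le N$, let $\mathcal M(C)$ be the class of maps $B:C\to H$ such that

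$$\alpha_l\|x-y\|^2+\beta_l\langle Bx-By,x-y\rangle+\gamma_l\|Bx-By\|^2\ge0\tag{2.19}$$

for all $x,y\in C$ and all $l$. As in the theory of scaled relative graphs [14], consider the complex numbers whose multiplication maps satisfy these inequalities:

$$G=\{z\in\mathbb C:\alpha_l+\beta_l\operatorname{Re}z+\gamma_l|z|^2\ge0\ \ \forall l\}.\tag{2.20}$$

**Theorem 2.6.** *Assume that some $z_0\in\mathbb C$ satisfies all the inequalities in (2.20) strictly. Let $L>0$, and let $C$ be infinite-dimensional. Then every $B\in\mathcal M(C)$ has a representation of type $(0,0,L)$ if and only if*

$$(\operatorname{Im}z)^2\le2L\operatorname{Re}z\quad\forall z\in G.\tag{2.21}$$

*Condition (2.21) is sufficient in every dimension.*

*Proof.* The map $z\mapsto(\operatorname{Re}z,|z|^2)$ carries $G$ onto the nonempty convex set

$$\Gamma=\{(\xi,\omega)\in\mathbb R^2:\omega\ge\xi^2,\ \ \alpha_l+\beta_l\xi+\gamma_l\omega\ge0\ \ \forall l\}.$$

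Condition (2.21) says that $\Gamma$ does not meet the open convex set $O=\{(\xi,\omega):\omega>\xi^2+2L\xi\}$.

Assume (2.21), and separate $\Gamma$ from $O$ by a line. This line is not vertical, because $O$ projects onto the whole $\xi$-axis. Raise it until it is tangent to the boundary of $O$, say at $\xi=c$. Then

$$\omega\le2L\xi+2c\xi-c^2\quad\forall(\xi,\omega)\in\Gamma.$$

For $B\in\mathcal M(C)$ and $x\ne y$, the point

$$\|x-y\|^{-2}\big(\langle Bx-By,x-y\rangle,\ \|Bx-By\|^2\big)$$

lies in $\Gamma$, by (2.19) and the Cauchy–Schwarz inequality. Hence

$$\|Bx-By-c(x-y)\|^2\le2L\langle Bx-By,x-y\rangle.\tag{2.22}$$

In particular, $B$ is Lipschitzian. Lemma 2.1(a) now applies with $\sigma=\rho=0$ and $\lambda=L$.

Conversely, suppose that $\Gamma$ meets $O$. Move a common point slightly toward $(\operatorname{Re}z_0,|z_0|^2)$. This gives $z=\xi+i\zeta$, with $\zeta\ge0$, which satisfies all the inequalities in (2.20) strictly and has $\zeta^2>2L\xi$. For small $\varepsilon$, we have $(1-\varepsilon)^2\zeta^2>2L\xi$, and (2.13) shows that $B_{z,\varepsilon}$ satisfies (2.19).

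After a translation, $C$ contains a ball about $0$ in a copy of $V$. Write $H$ as a Hilbert sum of copies of $V$, one of which is this copy. Let $B$ act as $B_{z,\varepsilon}$ on each of them. Then $B\in\mathcal M(H)$, and by Lemma 2.3 it has no representation of type $(0,0,L)$ on $C$. □

In particular, we obtain the exact constants for fixed-point problems, which form the remaining constraint in (1.4), and for cocoercive maps.

**Corollary 2.7.** *Let $C$ be infinite-dimensional. The least $L$ for which all maps in the class have a representation of type $(0,0,L)$ is*

(a) *$1-\sqrt{1-\alpha^2}$ for the maps $B=I-T$, where $T:C\to H$ is $\alpha$-Lipschitzian and $0<\alpha\le1$;*

(b) *$1/(2v)$ for the $v$-cocoercive maps.*

*These values suffice in every dimension.*

*Proof.* In (a), $G=\{z:|z-1|\le\alpha\}$. Condition (2.21) says that $L$ is at least

$$\sup_{\xi>0}\frac{\alpha^2-(\xi-1)^2}{2\xi}=1-\sqrt{1-\alpha^2}.$$

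In (b), $G=\{z:\operatorname{Re}z\ge v|z|^2\}$, and the corresponding bound is $\sup_{\xi>0}(1/v-\xi)/2=1/(2v)$. Apply Theorem 2.6 with $z_0=1$ and $z_0=1/(2v)$, respectively. □

**Remark 2.8.** The bifunction (2.3) is not claimed to be skew-symmetric, or to be smooth in its first variable. Our lower bounds apply to representations with these extra properties, but we do not determine the exact constants for them. Nor do we determine the best constants in a fixed finite dimension.
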